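# Ranking Pickup-and-Delivery Routes with Strong Dominance: A Two-Sided Algorithm and Three Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gschwind, Irnich, Rothenbächer, and Tilk showed that bidirectional labeling finds one best pickup-and-delivery route even when strong dominance is applied in both directions. Route enumeration and variable fixing need more than one best route. We study how much of this additional information survives strong dominance, for elementary routes with integer times and with costs and times that satisfy the triangle inequality. If both labelings are run to the opposite depot, the $K$ best routes can be computed in time polynomial in $K$, the instance size, the number of labels, and the length of the time horizon. Three natural improvements of this result are impossible unless P = NP. The backward labeling can neither be omitted nor stopped at the static half-way point. The length of the horizon cannot be replaced by its logarithm. The best route through a prescribed arc cannot be found in time polynomial in the instance size, the number of labels, and the horizon. The hard instances have asymmetric costs, non-binding capacity, and at most two undominated labels per vertex in each direction that is supplied.

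*Key words:* pickup-and-delivery, labeling, dominance, route enumeration, variable fixing, computational complexity

## 1. Introduction

In the *pickup-and-delivery problem with time windows* (PDPTW), capacitated vehicles carry each request from its own origin to its own destination. Exact algorithms commonly rely on column generation and solve the pricing subproblem by labeling (Dumas *et al.*, 1991; Ropke and Cordeau, 2009).

*Weak dominance* compares two labels only if they have the same requests on board. *Strong dominance* allows the dominating label to carry a subset. Gschwind *et al.* (2018) combined strong dominance with the bidirectional labeling of Righini and Salani (2006). They credit dual prices at the pickups in the forward direction and at the deliveries in the backward direction. Their Proposition 2 states that one optimal route is still found.

Exact algorithms also use labels for two further tasks. *Route enumeration* lists all routes whose reduced cost is within the optimality gap (for the PDPTW, see Baldacci *et al.*, 2011). *Variable fixing* removes an arc if its *path-reduced cost*, the smallest reduced cost of a route through it, exceeds the gap (Irnich *et al.*, 2010). Both appear in the recent PDPTW algorithm of Sippel and Forbes (2024). Strong dominance is an obstacle to both, because it erases entire sets of on-board requests from the search. For example, Homsi *et al.* (2020) obtain the completion bounds for their enumeration from a backward pass with weak dominance. We are not aware of a guarantee or a lower bound for either task in terms of the number of labels that survive strong dominance.

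Our first contribution extends the exactness of two-sided strong dominance from one best route to the $K$ best routes. The algorithm uses a complete labeling in each direction. Its running time is polynomial in $K$, the number $n$ of requests, the number of labels, and the integer time horizon $T$ (Proposition 3). The idea is that forward dominance never changes the remaining pickups of a route, and backward dominance never changes the preceding deliveries. A lost route can therefore be rebuilt from two routes that are at least as good. One supplies its pickup order and the other its delivery order.

Our second contribution is to show where this extension ends. We construct instances with at most two undominated labels per vertex in each supplied direction, on which the following problems are hard:

1. Ranking from the forward labels alone is strongly NP-hard, even at optimal dual prices. Backward labels up to the static half-way point do not help (Proposition 5).
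2. Ranking from both complete label sets is NP-hard if times are encoded in binary (Proposition 6).
3. Computing one path-reduced cost from both complete label sets is strongly NP-hard (Proposition 7).

These instances use asymmetric costs and place no limit on the number of requests on board.

Section 2 fixes the notation and develops the ranking algorithm. Section 3 contains the three constructions, and Section 4 concludes.

## 2. Route Ranking for PDPTW

There are $n$ requests. Request $k$ has a pickup vertex $k^+$, a delivery vertex $k^-$, and a positive demand. The origin and destination depots are $o$ and $d$. The graph contains every arc $(i,j)$ with $i\neq j$, $i\neq d$, and $j\neq o$. Costs $c_{ij}$ and travel times $t_{ij}$ are nonnegative integers that satisfy the triangle inequality. Every vertex has a time window with integer endpoints in $[0,T-1]$, and waiting is allowed.

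A *route* is an elementary $o$-$d$-path that respects time windows, capacity, pairing, and precedence. The empty route $(o,d)$ is included. We write $|r|$ for the number of vertices of $r$. The concatenation of two paths at a common end vertex is $F\circ W$, and the extension of $F$ by a vertex $j$ is $(F,j)$.

### 2.1. Master Program and Subproblem

The master program covers all requests by routes at minimum cost. Given dual prices $\pi_k\ge 0$, the reduced cost $\bar c(r)$ is the cost of $r$ minus the prices of its requests. The dual price of a fleet constraint shifts all reduced costs equally, so we omit it.

The *ranking problem* asks for $K$ distinct routes of smallest reduced cost, or for all routes if there are fewer than $K$. Our algorithms produce routes in nondecreasing order of reduced cost. Stopping at the first route outside the gap therefore solves the enumeration problem.

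### 2.2. Labeling

*Forward Labeling.* A *forward path* $F$ is an elementary path from $o$ that respects time windows, capacity, and precedence, and that enters $d$ only with an empty vehicle. Its label records:

- the completed requests $S(F)$ and the open requests $O(F)$;
- the earliest start of service $t_f(F)$ at its last vertex;
- the value $\bar c_f(F)$, which is its cost minus the prices of the requests it has picked up.

**Rule 1.** *(Strong Dominance Forward) Among forward paths with the same last vertex, $F'$ dominates $F$ if*
$$\bar c_f(F')\le \bar c_f(F),\quad t_f(F')\le t_f(F),\quad S(F')\subseteq S(F),\quad O(F')\subseteq O(F).$$

*Backward Labeling.* A *backward path* $B$ ends at $d$ and is defined symmetrically. Its open requests are those whose delivery, but not whose pickup, it contains. The time $t_b(B)$ is the latest start of service at its first vertex. The value $\bar c_b(B)$ is its cost minus the prices of the requests it delivers.

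**Rule 2.** *(Strong Dominance Backward) Among backward paths with the same first vertex, $B'$ dominates $B$ if*
$$\bar c_b(B')\le \bar c_b(B),\quad t_b(B')\ge t_b(B),\quad S(B')\subseteq S(B),\quad O(B')\subseteq O(B).$$

These are Rules 2 and 4 of Gschwind *et al.* (2018). Their label costs differ from ours by a constant at each vertex, which does not affect dominance.

*Label Sets.* Consider a prefix-closed set of forward paths that contains $(o)$, and call its members *kept*. The kept paths and their feasible one-arc extensions are called *generated*. A generated path that is not kept is *discarded*. The set is a *complete forward set* if every discarded path is dominated by a kept path. Complete backward sets are defined symmetrically.

Since dominance is transitive, any labeling run that is not stopped at a half-way point yields a complete set. We denote the numbers of generated forward and backward paths by $N_f$ and $N_b$. For each discarded path, we fix one kept path that dominates it and call this its *dominator*.

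The first proposition is the exchange argument that underlies strong dominance (Dumas *et al.*, 1991). We restate it because we need the exact form of the resulting route.

**Proposition 1.** *Let $r=F\circ W$ be a route, and let $F'$ dominate $F$. Obtain $W'$ from $W$ by deleting the deliveries of $O(F)\setminus O(F')$. Then $r'=F'\circ W'$ is a route with $\bar c(r')\le\bar c(r)$ and $|r'|\le |r|$. If $|r'|=|r|$, then $W'=W$. The symmetric statement holds for backward dominance, with pickups deleted from the prefix.*

*Proof.* Every vertex of $F'$ lies on $F$. Hence $r'$ is elementary, and both claims about $|r'|$ follow. Pairing and precedence hold by the choice of the deleted vertices. At each vertex of $W'$, the requests on board in $r'$ form a subset of those in $r$. By the triangle inequality for travel times, service starts no later. Finally, $W'$ has the same pickups as $W$ and costs no more. Together with $\bar c_f(F')\le\bar c_f(F)$, this gives $\bar c(r')\le\bar c(r)$. □

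### 2.3. Ranking

*Parents.* Let $r=(v_0,\dots,v_\ell)$ be a route. Let $F=(v_0,\dots,v_{\varphi(r)})$ be its longest generated prefix, and let $B=(v_{\beta(r)},\dots,v_\ell)$ be its longest generated suffix.

If $\varphi(r)<\ell$, then $F$ is discarded. Applying Proposition 1 to its dominator gives the *forward parent* $r'$ of $r$. The dominator is kept, so its extension by the next vertex of $r'$ is generated. Consequently,
$$|r'|=|r|\ \Longrightarrow\ \varphi(r')>\varphi(r)\ \text{ and }\ r' \text{ agrees with } r \text{ from position } \varphi(r) \text{ on.}\tag{1}$$
If $\beta(r)>0$, the *backward parent* $r''$ is defined symmetrically.

For any path, let $\sigma(\cdot)$ be its sequence of pickups and $\tau(\cdot)$ its sequence of deliveries. The pair $(\sigma(r),\tau(r))$ is the *pattern* of $r$. To handle ties, we compare routes lexicographically by
$$\operatorname{key}(r)=\bigl(\bar c(r),\ |r|,\ \beta(r)-\varphi(r)\bigr).$$
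The next proposition shows that each parent preserves the half of the pattern that the other may lose.

**Proposition 2.** *If $\beta(r)\le\varphi(r)$, then $r$ is the concatenation of a generated forward path and a generated backward path. Otherwise, both parents exist and have smaller keys than $r$, and*

(a) *$\sigma(r)$ consists of $\sigma(F)$ followed by a suffix of $\sigma(r')$;*

(b) *$\tau(r)$ consists of a prefix of $\tau(r'')$ followed by $\tau(B)$.*

*Proof.* In the first case, split $r$ at $v_{\varphi(r)}$. The second part is a suffix of $B$ and is therefore generated.

Now let $\varphi(r)<\beta(r)$. Then $\varphi(r)<\ell$ and $\beta(r)>0$, so both parents exist. By Proposition 1, neither of the first two components of the key increases from $r$ to $r'$. If $|r'|=|r|$, then (1) shows that $B$ is also a suffix of $r'$. Thus $\beta(r')\le\beta(r)$ and $\varphi(r')>\varphi(r)$, so the third component decreases. Statement (a) holds because only deliveries are deleted after $F$. The arguments for $r''$ and (b) are symmetric. □

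*The Algorithm.* We maintain a pool of patterns, a set $\Sigma$ of pickup sequences, and a set $\Theta$ of delivery sequences. Initially, $\Sigma$ and $\Theta$ are empty. The pool contains the patterns of all routes obtained by concatenating a generated forward path and a generated backward path. The following steps are repeated $K$ times.

1. Among the routes not yet output whose pattern is in the pool, output one of minimum reduced cost, and call it $s$. Stop if there is none.
2. For each generated forward path $F$ and each suffix of $\sigma(s)$, add $\sigma(F)$ followed by this suffix to $\Sigma$.
3. For each generated backward path $B$ and each prefix of $\tau(s)$, add this prefix followed by $\tau(B)$ to $\Theta$.
4. Add to the pool every new pair in $\Sigma\times\Theta$ whose two sequences list the same requests, each exactly once.

Empty prefixes and suffixes are included.

**Proposition 3.** *Given complete forward and backward sets, the algorithm solves the ranking problem. It can be implemented with $O(n^4\,T\,K^2N_fN_b)$ arithmetic and priority-queue operations.*

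*Proof.* At the start of an iteration, let $r$ have the smallest key among all routes not yet output. If $\beta(r)\le\varphi(r)$, its pattern belongs to the initial pool. Otherwise, both of its parents have smaller keys and have already been output. By Proposition 2, $\sigma(r)\in\Sigma$ and $\tau(r)\in\Theta$, so its pattern is again in the pool. Step 1 therefore outputs a route of reduced cost $\bar c(r)$, which is the smallest value remaining.

For the running time, note that $|\Sigma|\le(n+1)KN_f$ and $|\Theta|\le(n+1)KN_b$. Hence $O(n^2K^2N_fN_b)$ pairs are examined in total. Duplicates are detected with a trie.

For each pattern $(\sigma,\tau)$ in the pool, we build the usual acyclic network for interleaving two sequences. A node $(x,y,v,t)$ records that the first $x$ pickups of $\sigma$ and the first $y$ deliveries of $\tau$ have been made, that $v$ is the last vertex, and that its earliest start of service is $t$. The pair $(x,y)$ determines the load and leaves at most two choices for $v$. An arc performs the next pickup or the next delivery if this is feasible. When both sequences are exhausted, it performs the move to $d$ if this is feasible.

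The network has $O(n^2T)$ nodes and out-degree at most two. Its source-sink paths correspond one-to-one to the routes with this pattern. Cheapest completions from all nodes are computed in $O(n^2T)$ operations.

Step 1 uses the partitioning technique of Lawler (1972). A queue holds network paths that start at a source, ordered by the reduced cost of their cheapest completion. Paths without a completion are omitted, and each new network contributes its source. We extract a minimum entry and output its cheapest completion. We then insert the $O(n)$ paths that follow this completion at least to the end of the entry and then leave it by one arc. Every route not yet output whose pattern is in the pool thus extends exactly one entry. This takes $O(n^2)$ operations per output, and the bound follows. □

*Forward Labels Only.* With one direction, only the forward parent is available, and the order of the deleted deliveries must be searched. The resulting method is a variant of ranking by deviations (Hoffman and Pavley, 1959; Eppstein, 1998).

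**Proposition 4.** *Given a complete forward set whose generated paths have at most $q$ open requests, the ranking problem can be solved with $O(2^q n^3\,T\,KN_f)$ operations.*

*Proof.* Start with the generated routes as candidates. Whenever a route $s$ is output, consider each discarded path $F$ that does not end at $d$ and whose dominator $F'$ is a prefix of $s$, say $s=F'\circ W'$. Add as candidates all routes $F\circ W$ in which $W$ arises from $W'$ by inserting the deliveries of $X=O(F)\setminus O(F')$.

These are exactly the routes with longest generated prefix $F$ and forward parent $s$, so the families are disjoint. Each nonempty family is represented by an acyclic network. A node records a position in $W'$, the delivered subset of $X$, the last vertex, and the time. The network has $O(2^qn^3T)$ arcs, and candidates are extracted as before.

By Proposition 1 and (1), passing to the forward parent decreases $(\bar c(r),|r|,-\varphi(r))$ lexicographically. In this order, a smallest route not yet output is either generated or has a parent that was already output. In both cases it is a candidate. □

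Under weak dominance, $X$ is always empty and each family contains at most one route. One direction then suffices, without the factors $2^q$ and $T$.

### 2.4. Cutting Planes

Proposition 3 also covers the cuts used by Gschwind *et al.* (2018). The proof uses only two facts about costs: the inequality $\bar c(r')\le\bar c(r)$ in Proposition 1, and additivity along the arcs of a pattern network.

*Robust Cuts.* The transformation of Ropke and Cordeau (2009), applied once per direction, gives two arc-cost matrices that assign the correct reduced cost to every route. Deleting a delivery does not increase the cost in the forward matrix, and deleting a pickup does not increase it in the backward matrix. Both facts therefore persist.

*Subset-Row Cuts.* The penalties of these cuts depend only on the set of requests served, so they are evaluated once per pattern. The forward dominance test of Jepsen *et al.* (2008) requires the cost advantage of $F'$ to cover the penalty of every cut with an odd pickup count in $F'$ and an even count in $F$. Since $W'$ and $W$ have the same pickups, $\bar c(r')\le\bar c(r)$ still holds. The backward case is symmetric, with deliveries counted.

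## 3. Hardness Results

All instances in this section have unit demands, capacity $n$, and no cuts. We reduce from Directed Hamiltonian Path, Partition, and Independent Set, which are NP-complete (Garey and Johnson, 1979).

Each reduction writes down its label sets explicitly. We call a complete set *canonical* if no kept path dominates another, and every discarded path is dominated by a kept path with fewer arcs. By induction and transitivity, a labeling algorithm that treats paths in order of their number of arcs keeps exactly such a set. The label sets below are thus the output of ordinary labeling runs.

### 3.1. One Direction

The first construction shows that the backward set in Proposition 3 is needed.

**Proposition 5.** *Given a canonical forward set with at most two paths per vertex, ranking $K=n+2$ routes is strongly NP-hard. This holds even if $T=O(n)$ and $\pi$ is an optimal dual solution of the linear master program. It remains true if the backward labels up to the static half-way point are also given. Under the Exponential Time Hypothesis (ETH), these instances cannot be solved in time $2^{o(n)}$.*

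*Proof.* Let $\Gamma$ be a digraph on $\{1,\dots,m\}$ with $m\ge2$, and put $C=m^2+m$. There are $n=m+2$ requests $0,1,\dots,m+1$. The deliveries $0^-$ and $(m+1)^-$ are called *outer*, and the others *inner*. All travel times are 1. The depots have the window $[0,4n+2]$ and all other vertices have $[0,2n]$, so no window is binding. Define arc weights $w$ by the following table.

| Head of the arc | Weight, depending on the tail |
|---|---|
| $0^+$ | $-C$ from $o$; otherwise $3C$ |
| $k^+$, $1\le k\le m$ | $0$ from $o$; $m$ from $(k-1)^+$; otherwise $3C$ |
| $(m+1)^+$ | $-C$ from $o$; $-m^2$ from $m^+$; otherwise $3C$ |
| inner delivery $k^-$ | $0$ from a non-delivery; $1$ from $l^-$ if $(l,k)$ is an arc of $\Gamma$; otherwise $2$ |
| outer delivery | $0$ from the other outer delivery; otherwise $C$ |
| $d$ | $0$ |

Set $\pi_k=5C$ for all $k$. Let $c_{ij}=w_{ij}+5C$ if $j$ is a pickup, and $c_{ij}=w_{ij}$ otherwise. Then $c\ge0$, and $\bar c_f(F)=w(F)$ for every forward path.

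*Triangle inequality.* Consider a path $(i,v,j)$. If $v$ is a pickup, then
$$c_{iv}+c_{vj}-c_{ij}=w_{iv}+w_{vj}-w_{ij}+5C\ge0,$$
because all weights lie in $[-C,3C]$. If $v$ is a delivery, we need $w_{ij}\le w_{iv}+w_{vj}$, where both terms on the right are nonnegative.

- If $j=d$, then $w_{ij}=0$. If $j$ is a pickup, then $w_{vj}=3C$.
- If $j$ is outer and $w_{ij}=C$, then one of the two arcs enters the outer deliveries from outside and has weight $C$.
- If $j$ is inner and $w_{ij}>0$, then $i$ is a delivery. Either $v$ is outer and $w_{vj}=2$, or $v$ is inner and both arcs have weight at least 1.

*Routes.* The empty route and the $n$ single-request routes have reduced cost 0. A route that uses an arc of weight $3C$ has reduced cost at least $3C-C-m^2>m$. Every other route visits pickups $i^+,(i+1)^+,\dots,j^+$ with $i<j$ and then makes all its deliveries. Its reduced cost is at least

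- $m$, if $i\ge1$ and $j\le m$;
- $-C+m+C=m$, if $i=0$ and $j\le m$;
- $-m^2+C=m$, if $i\ge1$ and $j=m+1$.

If $i=0$ and $j=m+1$, the pickups contribute $-C$. The outer deliveries contribute at least $C$, and the inner deliveries at least $m-1$. The value $m-1$ requires the inner deliveries to come first, along a Hamiltonian path of $\Gamma$. Conversely, such a path followed by the two outer deliveries gives reduced cost exactly $m-1$.

Thus the $(n+2)$-th route has reduced cost at most $m-1$ if and only if $\Gamma$ has a Hamiltonian path. All reduced costs are nonnegative, and the single-request routes cover every request exactly once at reduced cost 0. With a fleet of $n$ vehicles, $\pi$ is therefore dual optimal.

*Labels.* Put $F_j=(o,0^+,\dots,j^+)$. Keep $(o)$ and $(o,d)$, all paths $(o,k^+)$ and $(o,k^+,k^-)$, and the paths $F_j$ and $(F_j,j^-)$ for $1\le j\le m$. Since $w(F_j)=-C+jm<0$, the longer of two kept paths at a vertex is strictly cheaper, so neither dominates the other. Every kept path has weight at least $-C$. The discarded extensions are dominated as follows.

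- An extension to $d$ has nonnegative weight and is dominated by $(o,d)$.
- An extension to $k^+$ is dominated by $(o,k^+)$. Its weight is positive unless its last arc is $(m^+,(m+1)^+)$, in which case it is $-m^2$ or $-C$.
- An extension of $F_j$ or $(F_j,j^-)$ to $k^-$, with $0\le k<j$, is dominated by $(F_k,k^-)$. Indeed, $w(F_j)>w(F_k)$, and its last arc weighs at least as much as $(k^+,k^-)$. The requests $0,\dots,k-1$ are open in both paths.

Each dominator has fewer arcs and hence an earlier time. The set is canonical.

The static half-way point is the middle $2n+1$ of the depot window. No forward label at a request vertex lies beyond it, and only the initial backward label is propagated. The backward part thus supplies only paths with at most one arc, which the reduction can list.

Finally, all numbers are $O(m^2)$. Under ETH, Directed Hamiltonian Path has no $2^{o(m)}$-time algorithm (Impagliazzo *et al.*, 2001). □

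Since $q\le n$, the factor $2^q$ in Proposition 4 cannot be improved to $2^{o(q)}$ under ETH.

### 3.2. The Time Horizon

Two parents determine the pattern of a route, but not how its pickups and deliveries are interleaved. The second construction hides a partition in this interleaving. It must also keep the label sets small and leave only a few other routes in the gap.

**Proposition 6.** *Given canonical forward and backward sets, each with at most two paths per vertex, ranking $K=n+1$ routes is NP-hard when numbers are encoded in binary. Hence, unless P = NP, the dependence on $T$ in Proposition 3 cannot be made polynomial in $\log T$.*

*Proof.* Let $e_1,\dots,e_m$ be positive integers with sum $2E$. Put
$$\gamma=E+1,\qquad p_k=3^k\gamma,\qquad \rho_k=\sum_{l=k}^m p_l,\qquad \rho_{m+1}=0,\qquad M=5\rho_1 .$$
Then
$$p_k=2(\rho_1-\rho_k)+3\gamma.\tag{2}$$
There are $n=2m+1$ requests: $x_k$ and $y_k$ with price $p_k$ for $k=1,\dots,m$, and $z$ with price $3M$. Arrange the vertices in the following *stages*, where a pair in braces forms one stage:
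$$o\ \big|\ x_1^+,\dots,x_m^+\ \big|\ z^+\ \big|\ \{y_1^+,x_m^-\},\dots,\{y_m^+,x_1^-\}\ \big|\ z^-\ \big|\ y_m^-,\dots,y_1^-\ \big|\ d .$$
The bars separate *zones*. Each vertex has an entry fee and an exit fee. They are zero for $o,z^+,z^-,d$ and are otherwise given below, where $[\cdot]$ denotes an indicator.

| Vertex | Entry fee $\operatorname{in}(\cdot)$ | Exit fee $\operatorname{out}(\cdot)$ |
|---|---|---|
| $x_k^+$ | $\rho_k+\gamma[k>1]$ | $\rho_1-\rho_{k+1}$ |
| $y_k^+$ and $x_{m+1-k}^-$ | $\rho_k$ | $\rho_{m+1-k}$ |
| $y_k^-$ | $\rho_1-\rho_{k+1}$ | $\rho_k+\gamma[k>1]$ |

All fees lie in $[0,\rho_1]$. Along each zone, entry fees do not increase and exit fees do not decrease. All time windows are $[0,2n+1+E]$. The arcs are defined as follows.

- An arc $(i,j)$ to a later stage takes time 1. It costs $M$ if $j=z^+$ or $i=z^-$. Otherwise, it costs 0 within a zone and $\operatorname{out}(i)+\operatorname{in}(j)$ between zones.
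- The arc $(x_{m+1-k}^-,y_k^+)$ takes time $1+e_k$ and costs 0. Its reverse takes time 1 and costs $e_k$.
- An arc to an earlier stage takes time $2n+2+2E$ and costs $M$. No feasible path uses it.

*Triangle inequality.* For times, only arcs within a stage or to an earlier stage need checking. Any two-arc replacement of such an arc contains an arc to an earlier stage, which has the maximum time.

For costs, $M$ is the maximum, so consider a path $(i,v,j)$ without an arc of cost $M$. Then $j$ is in a later stage than $i$, $j\ne z^+$, and $i\neq z^-$. If $i$ and $j$ share a zone, then $c_{ij}=0$. Otherwise, the path leaves the zone of $i$ no earlier than at $i$ and enters the zone of $j$ no later than at $j$. By monotonicity of the fees, it costs at least $\operatorname{out}(i)+\operatorname{in}(j)=c_{ij}$.

*Routes.* Put $\Delta=-M+2\rho_1+E$. A route without $z$ has reduced cost at least $-2\rho_1>\Delta$. Now let $r$ serve $z$, the requests $x_k$ for $k\in I$, and the requests $y_k$ for $k\in J$. Then
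$$\bar c(r)=-M+a(I)+a(J)+\eta+\varepsilon .$$
Here $\eta$ is the sum of the fees for entering and leaving the middle zone, and $\varepsilon\ge0$ is the cost of the arcs within stages. Moreover, $a(\varnothing)=0$, and for $I\ne\varnothing$ with $i=\min I$,
$$a(I)=\gamma[i>1]+\sum_{k>i,\ k\notin I}p_k .$$

Suppose that a nonempty $I$ omits $m$. By (2), $a(I)+\eta\ge p_m+2\rho_m=2\rho_1+3\gamma$, so $\bar c(r)>\Delta$. The same holds for $J$. Three cases remain.

1. Both sets are empty. This gives one route, of reduced cost $-M\le\Delta$.
2. Exactly one set is nonempty, say $I$, with minimum $i$ and maximum $m$. Then $\eta=\rho_1+\rho_i$ and $\varepsilon=0$. If some $k>i$ is missing, (2) gives $a(I)+\eta\ge2\rho_1+3\gamma$, so $\bar c(r)>\Delta$. Otherwise, $a(I)\le\rho_1-\rho_i$ and $\bar c(r)\le\Delta$. This case contributes exactly $2m$ routes within the threshold.
3. Both sets contain $m$. Then $\eta=2\rho_1$. As $\gamma>E$, the inequality $\bar c(r)\le\Delta$ forces $I=J=\{1,\dots,m\}$. Let $\Lambda$ be the sum of $e_k$ over the stages traversed delivery first. The route has $2n+1$ arcs, so it is feasible exactly if $\Lambda\le E$. It meets the threshold exactly if $\varepsilon=2E-\Lambda\le E$.

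Hence more than $n$ routes have reduced cost at most $\Delta$ if and only if the Partition instance is solvable.

*Labels.* Put $F_j=(o,x_1^+,\dots,x_j^+)$. Keep all prefixes of the following paths, for $j=1,\dots,m$:
$$(o,d),\quad (o,z^+,z^-,d),\quad (o,x_j^+,x_j^-),\quad (F_j,x_j^-),\quad (o,y_j^+,y_j^-),\quad (o,z^+,y_j^+,y_j^-).$$
The relevant values are
$$\bar c_f(F_j)=\bar c_f(o,y_j^+)=\rho_{j+1},\qquad \bar c_f(o,x_j^+)=\rho_{j+1}+\gamma[j>1],$$
$$\bar c_f(F_j,x_j^-)=\rho_1+\operatorname{in}(x_j^-),\qquad \bar c_f(o,z^+,y_j^+)=\rho_{j+1}-2M .$$
At most two kept paths end at a vertex, and the longer one is strictly cheaper. Kept paths without $z^+$ have value at least 0, and those with $z^+$ have value at least $-2M$. We check the discarded extensions by their last vertex.

- An extension to $x_j^+$ comes from $(o,x_i^+)$ with $1<i<j$, or from $F_i$ with $i<j-1$. Its value is at least $\rho_{j+1}+\gamma$, so $(o,x_j^+)$ dominates it.
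- An extension to $x_k^-$ comes from $F_j$ or $(F_j,x_j^-)$ with $j>k$. Its value is at least $\rho_1+\operatorname{in}(x_k^-)$, so $(F_k,x_k^-)$ dominates it.
- An extension to $y_j^+$ from a path containing an $x$-request has nonnegative value at its last $x$-pickup and then pays an entry fee of at least $\rho_j$. It is dominated by $(o,y_j^+)$.
- An extension to $y_j^+$ from a path ending at $y_i^+$ has $i<j$. Since $\rho_{i+1}\ge\rho_j$, it is dominated by the kept path obtained by deleting $y_i^+$.
- Extensions to $z^+$ or $z^-$ have value at least $-2M$ and are dominated by $(o,z^+)$ or $(o,z^+,z^-)$. Discarded extensions to $d$ do not contain $z^+$ and are dominated by $(o,d)$. All extensions to $y_j^-$ are kept.

Each dominator has fewer arcs, all of time 1. The forward set is therefore canonical.

Finally, reverse all arcs and exchange $o\leftrightarrow d$, $z^+\leftrightarrow z^-$, $x_k^+\leftrightarrow y_k^-$, and $y_k^+\leftrightarrow x_k^-$. The result is the same construction for the list $e_m,\dots,e_1$. The mirror image of the forward set is thus a canonical backward set. □

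### 3.3. Path-Reduced Costs

Under weak dominance, the path-reduced cost of an arc is a minimum over compatible pairs of labels at its two ends, as in Irnich *et al.* (2010). Under strong dominance, no polynomial-time computation can take the place of this minimum unless P = NP.

**Proposition 7.** *Given canonical forward and backward sets, each with one path per vertex, computing the path-reduced cost of a given arc is strongly NP-hard. This holds even if $T=O(n)$ and all routes have nonnegative reduced cost.*

*Proof.* Let $\Gamma$ be an undirected graph with $m\ge1$ edges and no isolated vertices, and put $L=3m+1$. For each vertex $u$ and each incident edge $e$, create a request $(u,e)$ of price 1. Add a request $z$ of price 0. All travel times are 1, and all windows are $[0,2n+1]$.

Assign each request vertex $i$ a stage $s(i)$. Stage 0 contains $z^+$. Each of the next $2m$ stages contains one pickup, and the pickups belonging to the same $u$ form a consecutive *block*. Each of the next $m$ stages contains the two deliveries belonging to one edge. Stage $L$ contains $z^-$.

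Let $\operatorname{fee}(j)=\deg(u)-1$ if $j$ is in the block of $u$, and $\operatorname{fee}(j)=0$ otherwise. For request vertices $i$ and $j$, set
$$c_{od}=0,\qquad c_{oj}=L-s(j)+\operatorname{fee}(j),\qquad c_{id}=s(i),$$
$$c_{ij}=\begin{cases}3L&\text{if } s(j)\le s(i),\\ 0&\text{if } s(j)>s(i)\text{ and } i,j \text{ lie in one block},\\ \operatorname{fee}(j)&\text{otherwise.}\end{cases}$$

*Triangle inequality.* Every cost other than $3L$ is below $2L$, and $\operatorname{fee}(i)+c_{ij}\ge\operatorname{fee}(j)$ always holds. Hence distinct request vertices satisfy
$$c_{oi}+c_{ij}\ge c_{oj}+1,\qquad c_{ij}+c_{jd}\ge c_{id}+1.\tag{3}$$
Among three request vertices, a two-arc path without an arc of cost $3L$ increases the stage. If it ends in a block in which it did not start, it pays the fee of that block. Together with (3) and $c_{od}=0$, this proves the triangle inequality.

*Labels.* In the forward direction, keep $(o)$, $(o,d)$, and all paths $(o,k^+)$ and $(o,k^+,k^-)$. By (3) and the triangle inequality, an extension to a second pickup $j$ costs at least $c_{oj}+1$. Its first request has price at most 1, so $(o,j)$ dominates it. A single-request route costs at least 1 and is dominated by $(o,d)$.

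In the backward direction, keep $(d)$, $(o,d)$, and all paths $(k^-,d)$ and $(k^+,k^-,d)$. The same argument applies with the second inequality in (3). Both sets are canonical. By the proof of Proposition 4, some optimal route is generated in the forward direction, so all reduced costs are nonnegative.

*Routes.* Consider the routes through the arc $(o,z^+)$. Those that use an arc of cost $3L$ have reduced cost at least $3L-2m>2L$. Any other such route visits strictly increasing stages and ends with $(z^-,d)$. If it serves $n_u$ requests of vertex $u$, its reduced cost is
$$2L+\sum_{u:\ n_u>0}\bigl(\deg(u)-1-n_u\bigr).$$
A term equals $-1$ if all requests of $u$ are served and is nonnegative otherwise. The route makes at most one delivery per edge, so the fully served vertices form an independent set. Conversely, the requests of any independent set can be served in stage order. The path-reduced cost of $(o,z^+)$ is therefore $2L$ minus the independence number of $\Gamma$. □

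## 4. Conclusions

Strong dominance in both directions preserves more than the single optimal route guaranteed by Gschwind *et al.* (2018). Two complete label sets suffice to rank routes in time polynomial in their size, the instance size, the output size, and the horizon. Unless P = NP, this guarantee cannot be obtained from one direction, cannot be made polynomial in the logarithm of the horizon, and does not extend to exact path-reduced costs. The last result does not rule out variable fixing with lower bounds on these costs.

The results concern elementary labeling with Rules 1 and 2, and we have not tested the ranking algorithm computationally. It remains open whether the quadratic dependence on $K$ in Proposition 3 can be made linear, and whether the lower bounds hold for symmetric or Euclidean costs.
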